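# On the sufficiency of linear models for pricing many products when revenue is not concave

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $d$ substitutable products and observes one purchase decision per period. Valuations are jointly log-concave, with unknown shape and unknown correlations, so revenue can have several local maxima. We show that a seller who repeatedly fits a linear demand model, and moves toward the prices it recommends, earns a fraction $1/e$ of the entire gains from trade, up to an error $\varepsilon$, after a number of periods polynomial in $d$ and $1/\varepsilon$. No smoothness, concavity or contraction condition is needed, and even a seller who knows the demand function cannot guarantee a larger fraction. A linear model without cross-price terms reaches the same level with a cumulative shortfall of $O(\sqrt{dT\log T})$ over $T$ periods, which is optimal up to logarithmic factors. The analysis identifies the estimation/optimization cycle as mirror ascent in market shares, with consumer surplus as the potential.

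**Keywords:** model misspecification, multi-product pricing, demand learning, log-concavity, mirror ascent.

## 1 Introduction

Box and Draper (1987) gave a quantitative turn to a familiar maxim:

> *"Remember that all models are wrong; the practical question is how wrong do they have to be to not be useful."*

For the pricing of one product, Besbes and Zeevi (2015) found that a model can be very wrong indeed. A seller who fits a straight line to recent sales, reoptimizes and repeats will find the optimal price of a nonlinear demand curve, at nearly the best possible rate. Their argument needs a revenue function with one peak, and a curvature condition that makes the price update a contraction. This paper asks what remains of that conclusion for a product line, where neither property can be counted on.

### 1.1 The problem and key questions

With one product, log-concavity of the valuation distribution is enough to make revenue unimodal. With two products it is not (Example 1). A seller guided by local linear fits can then settle on the wrong peak, and further local data will only confirm the mistake.

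The price of misspecification therefore includes a permanent loss. Three questions arise. How bad can the prices on which a linear model settles be? Does the loss grow with the number of products, or with the correlation between their valuations? How many customers must be observed before any guarantee takes effect?

### 1.2 Main findings and qualitative insights

Let $W$ be the expected gains from trade per customer. This is what the seller would earn if she could see each customer's valuations, so it bounds the revenue of every selling mechanism. Throughout, valuations are jointly log-concave.

First, in the absence of noise, every rest point of the linear-model cycle earns at least $W/e$. Moreover, along the damped cycle, the *cumulative* shortfall from $W/e$ is bounded, with no dependence on the dimension or on the curvature of demand (Theorem 1). The constant is the best possible, since there are markets in which the optimal prices earn exactly $W/e$.

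Second, the guarantee survives estimation. A least-squares version of the cycle, which sees one choice per period, attains it in polynomial time, uniformly over all log-concave markets with a known upper bound on valuations (Theorem 2). Demand need not be differentiable, and products may be nearly identical or almost never sold.

Third, the minimax cost of learning to earn $W/e$ is $\sqrt{dT}$, up to logarithmic factors. It is attained by a linear model that ignores substitution altogether (Theorems 3 and 4).

These results do not assert convergence to the optimal prices. Measured against the optimal revenue, our guarantee is a fraction $(1+\sqrt\nu)/e$, where $\nu$ is the share of customers who would not buy even at cost (Proposition 1). This approaches $2/e\approx0.74$ in markets with low conversion rates. We do not know the exact worst case for that comparison.

**The remainder of the paper.** Section 2 sets up the problem. Section 3 analyzes the estimation/optimization cycle, Section 4 determines the cost of learning, and Section 5 discusses extensions. Proofs are in Appendices A, B and C.

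### 1.3 Review of related work

Our starting point is Besbes and Zeevi (2015). Later studies of misspecified linear demand include Nambiar et al. (2019) on features, Cho and Libgober (2022) on recursive estimation, and Baek et al. (2026) on competition. Light and Wang (2026) analyze a damped cycle among competing sellers, under conditions that limit cross-price effects and curvature.

For several products, Keskin and Zeevi (2014) treat correctly specified linear demand. The nonparametric rates of Besbes and Zeevi (2012) deteriorate with the dimension. Chen and Shi (2023) and Miao and Wang (2021) avoid this by assuming smooth demand and revenue that is concave in market shares. We are not aware of an earlier constant-factor revenue guarantee, learnable in time polynomial in $d$, for general log-concave valuations.

For $d=1$, the fact that the optimal price earns $W/e$ is known; see Anderson and Renault (2003) and Dhangwatnotai et al. (2015). For several products, constant-factor guarantees for posted prices are known under independence (Chawla et al. 2007, Cai and Daskalakis 2015) or limited dependence (Cai and Oikonomou 2021). They fail under arbitrary correlation (Briest et al. 2015).

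We borrow several ideas. Log-concavity of market shares was introduced to pricing by Caplin and Nalebuff (1991). The role of proportional changes in quantities is emphasized by Armstrong and Vickers (2018). Steering demand to a target by dual gradient steps appears in Roth et al. (2016). The passage from a tangent inequality to an approximation guarantee for a gradient method parallels Hassani et al. (2017) on submodular maximization.

## 2 Problem Formulation and Motivating Example

### 2.1 The model

In period $t$ the seller posts prices $p_t\in\mathbb R^d$, and a customer arrives with valuations $V_t$, an independent copy of a random vector $V$. Prices and valuations are measured net of unit costs. The customer buys the product that maximizes $V_{t,i}-p_{t,i}$, provided this surplus is positive. The seller observes only the vector $D_t\in\{0,1\}^d$ indicating the purchase.

**Assumption 1.** *The law of $V$ is log-concave, and none of the variables $V_i$ and $V_i-V_j$ ($i\ne j$) is almost surely constant.*

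The second condition rules out ties. Any law with a log-concave density is log-concave, and the property is preserved by linear maps, independent sums and conditioning on convex sets (Prékopa 1973, Borell 1975). Given a common price coefficient, the assumption covers multinomial logit, probit with any covariance matrix, and mixed logit with normally distributed tastes.

Let $\lambda(p)$ be the vector of purchase probabilities. Revenue and consumer surplus are
$$r(p)=p\cdot\lambda(p),\qquad S(p)=\mathbb E\max\{0,V_1-p_1,\dots,V_d-p_d\}.$$
We use three standard facts.

* **(F1)** $S$ is convex and continuously differentiable, with $\nabla S=-\lambda$.
* **(F2)** $\lambda_i$ is nondecreasing in $p_j$ for $j\neq i$, and $\sum_i\lambda_i$ is nonincreasing in every price.
* **(F3)** Each $\lambda_i$ is log-concave in the whole vector $p$. Indeed, $\lambda_i(p)=\mathbb P(V\in p+K_i)$ for a convex cone $K_i$.

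A market is *smooth* if $\lambda$ is positive and continuously differentiable and $L(p):=\nabla^2S(p)$ is positive definite. Adding independent Gaussian or Gumbel noise to each valuation makes any market smooth. By (F2), the symmetric matrix $L(p)$ has nonpositive off-diagonal entries and nonnegative row sums.

Vector inequalities are coordinatewise, $\mathbf 1$ is the vector of ones, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Performance metric

The gains from trade are $W=S(0)$. The optimal revenue is $r^*=\sup_p r(p)$. This supremum may be taken over $p\ge0$, since raising negative prices to zero never lowers a customer's payment. The *shortfall* of a policy $\pi$ is
$$\Delta(\pi,T)=\frac{W}{e}\,T-\mathbb E^\pi\Big[\sum_{t=1}^Tp_t\cdot D_t\Big].$$

**Proposition 1 (the benchmark).** *(i) For every $d$ there is a market satisfying Assumption 1 with $r^*=W/e$. The ratio $r^*/W$ can also be brought arbitrarily close to $1/e$ in smooth markets, and in markets with $V\le\mathbf 1$.*

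*(ii) Under Assumption 1, $r^*\le W/(1+\sqrt\nu)$, where $\nu=\mathbb P(V\le0)$.*

By (i), no policy can guarantee a larger multiple of $W$. By (ii), earning $W/e$ means earning at least $(1+\sqrt\nu)\,r^*/e$.

### 2.3 The class of pricing policies

In a smooth market, a noiseless local experiment at $p$ yields the linear model $q\mapsto\lambda(p)-L(p)(q-p)$. The prices that are optimal for this model are
$$\tfrac12\big(p+\xi(p)\big),\qquad\text{where }\ \xi(p):=L(p)^{-1}\lambda(p).$$
We call $p$ a *rest point* if $\xi(p)=p$, which is equivalent to $\nabla r(p)=0$. A seller who takes small steps toward the recommended prices follows the flow
$$\dot p=\xi(p)-p. \tag{1}$$

With noisy data we assume a known upper bound on valuations, normalized so that $V\le\mathbf 1$. Given an accuracy $\varepsilon\in(0,1/2]$ and a large absolute constant $C_0$, set
$$m=\sqrt{2\log(d+1)},\quad \sigma=\frac{\varepsilon}{m},\quad \eta=\frac{\varepsilon^2}{m^2},\quad \kappa=\frac{\varepsilon}{d},\quad n=\Big\lceil \frac{C_0\,d^5m^2\log(2d/\varepsilon)}{\varepsilon^4}\Big\rceil .$$

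> **Least-squares scheme $\pi_{LS}$.** Choose any $p^1\in[0,1]^d$. For $k\ge1$:
>
> *Step 1: Pricing.* For $n$ periods post $p^k+\sigma Z_t$, where the $Z_t$ are independent standard Gaussian vectors.
>
> *Step 2: Recalibration.* Fit $D_t\approx\hat y-\tilde L(p_t-p^k)$ to these periods by ordinary least squares. Let $\hat L$ be the symmetric positive semidefinite matrix nearest to $\tilde L$ in Frobenius norm.
>
> *Step 3: Reoptimization.* Let $q^k$ maximize $q\cdot\big[\hat y-\kappa\mathbf 1-\hat L(q-p^k)\big]$ over $p^k/2\le q\le(p^k+\mathbf 1)/2$. Set $p^{k+1}=p^k+2\eta\,(q^k-p^k)$.

This is the cycle of Besbes and Zeevi (2015) with randomized experiments and three safeguards: fitted demand is shaded by $\kappa$, the recommendation is confined to a box, and the step is damped. Step 3 is a convex quadratic program.

### 2.4 An illustrative example

**Example 1 (the wrong peak).** Let $V_1$ and $V_2$ be independent and uniform on $[20,21]$ and $[20,22]$. The calculation in Appendix C gives the following values.

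| Prices | $r(p)-20$ |
|---|---|
| any $p$ with $p_1=p_2$ | at most $1/40$ |
| $p=(20\tfrac13,\,20)$ | $1/27$ |
| any $p$ with $p_1\ge p_2$ | at most $1/27+1/40$ |
| $p=(20,\,20\tfrac34)$ | $9/32$ |

Add a little Gaussian noise to make the market smooth, and start the flow (1) at $(20\frac13,20)$. Revenue never decreases along the flow (Theorem 1), so prices cannot cross the diagonal. The seller loses more than $0.2$ per period forever.

## 3 A global guarantee for the price process

### 3.1 Theory

We begin with the noiseless dynamics.

**Theorem 1 (rest points and transients).** *Consider a smooth market satisfying Assumption 1.*

*(i) Every rest point $p$ satisfies $r(p)\ge W/e$.*

*(ii) Every solution of (1) with $p(0)\ge0$ extends to all times. Along it, revenue is nondecreasing and*
$$\int_0^\tau\Big(\frac We-r(p(t))\Big)dt\ \le\ W+\|p(0)\|_\infty\qquad\text{for all }\tau>0 .$$

*(iii) If revenue is a concave function of the market shares, then (ii) holds with $r^*$ in place of $W/e$.*

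For instance, a seller who starts at cost has $r(p(\tau))\ge(1/e-1/\tau)W$, whatever the number of products. The next result restores the noise and drops smoothness.

**Theorem 2 (sufficiency of the linear model).** *Let Assumption 1 hold and $V\le\mathbf 1$. For every initial price vector, every $\varepsilon\in(0,1/2]$ and every $T$,*
$$\Delta(\pi_{LS},T)\ \le\ 5\varepsilon T+C\,d^5\varepsilon^{-6}\log^3(2d/\varepsilon).$$
*In particular, expected revenue per period is at least $W/e-6\varepsilon$ once $T\ge Cd^5\varepsilon^{-7}\log^3(2d/\varepsilon)$.*

The constant does not depend on the market. We have not optimized the exponents; the best rate is the subject of Section 4.

### 3.2 Basic intuition

Since $L\xi=\lambda$, moving prices in the direction $\xi$ reduces all sales at the same proportional rate. In computing its recommendation, the linear model therefore finds a line in price space along which the product line behaves, to first order, like a single product. Log-concavity turns this local fact into an exponential bound on demand along the entire line. Integrating that bound controls consumer surplus far from the current prices.

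**Lemma 1 (tangent inequality).** *In a smooth market satisfying Assumption 1, fix any $p$, and let $\xi=\xi(p)$ and $y^\circ=\lambda(0)/e$. Then $\xi>0$,*
$$S(p-\xi)\le e\,\lambda(p)\cdot\xi, \tag{2}$$
*and*
$$r(p)+(p-\xi)\cdot\big(y^\circ-\lambda(p)\big)\ \ge\ W/e. \tag{3}$$

Theorem 2 needs no smoothness because the experiments supply it. A customer with valuations $V$ facing $p+\sigma Z$ chooses like one with valuations $V-\sigma Z$ facing $p$. The latter market is smooth and log-concave, and the population least-squares fit is *exactly* its tangent model.

### 3.3 Relation to gradient methods

Let $U(y)=\min_p\{S(p)+y\cdot p\}$. The prices that induce shares $y$ are $p=\nabla U(y)$. Revenue as a function of shares is $\rho(y)=y\cdot\nabla U(y)$, and its gradient is $p-\xi(p)$. Hence (1) can be written as
$$\frac{d}{dt}\nabla(-U)(y)=\nabla\rho(y).$$
This is mirror ascent (Nemirovski and Yudin 1983) on the true revenue function. The mirror map is the conjugate of the true consumer surplus, which the seller does not know.

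The usual analysis of mirror ascent uses concavity only to ensure that every tangent plane of $\rho$ is at least $r^*$ at the optimal shares. Inequality (3) provides a substitute: every tangent plane is at least $W/e$ at the fixed point $y^\circ$.

This view also interprets the condition $\lambda|\lambda''|<2(\lambda')^2$ of Besbes and Zeevi (2015). For $d=1$, the bound $\lambda\lambda''\le2(\lambda')^2$ is concavity of $\rho$. The bound on the other side keeps undamped steps from overshooting, and Theorem 1(iii) does not need it.

## 4 The optimal cost of learning

The least-squares scheme estimates on the order of $d^2$ coefficients. Two per product turn out to be enough.

Let the seller model product $i$ in isolation, by the line $2y_i(1-p_i/z_i)$ with choke price $z_i$. The myopic price is $z_i/2$, where the model forecasts sales of $y_i$. She calibrates the intercept once, and thereafter corrects $z_i$ in proportion to the forecast error. Written in terms of prices, the policy is as follows, with $N=\lceil\sqrt{dT\log T}\,\rceil$ and $C_1$ a large absolute constant.

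> **Anchored scheme $\pi_A$.**
>
> *Step 1: Screening.* Price at cost ($p=0$) for $N$ periods. Withdraw each product that sold fewer than $C_1\log T$ units, by pricing it at $1$ from then on.
>
> *Step 2: Calibration.* Price the remaining products at cost for $N$ more periods. Let $\hat a$ be their empirical shares, and set $y=\hat a/e$.
>
> *Step 3: Myopic pricing.* Restart the clock with $p_1=0$. For each remaining product, set
> $$p_{t+1,i}=\Big(p_{t,i}+\frac{D_{t,i}-y_i}{1+ty_i/20}\Big)^+ .$$

**Theorem 3 (upper bound).** *Let Assumption 1 hold and $V\le\mathbf 1$. For all $d\ge1$ and $T\ge3$,*
$$\Delta(\pi_A,T)\le C\sqrt{dT\log T}.$$

**Theorem 4 (lower bound).** *Let $T\ge\max\{d,3\}$. For every policy $\pi$ that posts nonnegative prices, there is a market satisfying Assumption 1 and $V\le\mathbf 1$ in which*
$$\Delta(\pi,T)\ge c\sqrt{dT}/\log T .$$

So no richer demand model can improve the guaranteed fraction of $W$, or reduce the worst-case cost of attaining it by more than logarithmic factors.

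Besbes and Zeevi (2015, §5.1) show that a model with a fixed intercept generally leads to a suboptimal price, and $\pi_A$ is no exception. Unlike the flow (1), it does not climb to a peak of revenue. What Theorem 3 shows is that the right intercept gives this crude model the optimal worst-case guarantee.

## 5 Discussion

### 5.1 Capacity constraints and heavier tails

Suppose that sales in a smooth market must satisfy $A\lambda(p)\le b$, with $b\ge0$. At a Karush–Kuhn–Tucker point with multipliers $\mu\ge0$ we have $\xi(p)=p-A^\top\mu$, so (2) gives $S(A^\top\mu)\le e\,(r(p)-\mu\cdot b)$. By weak duality, any allocation that meets the constraints in expectation creates surplus at most $S(A^\top\mu)+\mu\cdot b\le e\,r(p)$. Thus Theorem 1(i) extends to the fluid model of network revenue management.

Suppose next that the law of $V$ is only $\gamma$-concave in the sense of Borell (1975), with $-1<\gamma<0$. Then $\lambda_i^\gamma$ is convex, and the bound $e^{-s}$ in the proof of Lemma 1 becomes $(1-\gamma s)^{1/\gamma}$. Theorem 1 follows with $e$ replaced by $(1+\gamma)^{1/\gamma}$. For multivariate Student valuations with $k>1$ degrees of freedom, the guaranteed fraction is $(1-1/k)^k$ in every dimension.

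### 5.2 Modeling assumptions and directions for future research

The proofs rely on demand being the gradient of consumer surplus, and on log-concavity of valuations measured in money. They do not cover income effects or general random price coefficients.

Two questions remain open. The first is the exact worst-case ratio between the revenue at a rest point and $r^*$. The second is whether any policy can come within $\varepsilon$ of $r^*$ in all log-concave markets, in time polynomial in $d$ and $1/\varepsilon$.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $i$ minimize $\xi_i$. The signs of the entries of $L$ give $0<\lambda_i(p)=(L\xi)_i\le\xi_i\sum_jL_{ij}$. Hence $\xi>0$.

For every $i$, the function $s\mapsto\log\lambda_i(p+s\xi)$ is concave by (F3). Its derivative at $0$ is $-(L\xi)_i/\lambda_i(p)=-1$. Therefore $\lambda_i(p+s\xi)\le\lambda_i(p)e^{-s}$ for all real $s$. Since $S(p+s\xi)\to0$ as $s\to\infty$, (F1) yields
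$$S(p-\xi)=\int_{-1}^\infty\xi\cdot\lambda(p+s\xi)\,ds\le e\,\lambda(p)\cdot\xi .$$
Convexity of $S$ gives $W\le S(p-\xi)+\lambda(0)\cdot(p-\xi)$. Combining the two bounds, $W/e\le\lambda(p)\cdot\xi+y^\circ\cdot(p-\xi)$, which is (3). ■

**Proof of Theorem 1.** Part (i) is (3) with $\xi=p$.

For (ii), prices stay nonnegative because $\xi>0$. Let $\Phi(p)=S(p)+y^\circ\cdot p$, which is then nonnegative. By (3),
$$\frac{d}{dt}\Phi(p)=(y^\circ-\lambda(p))\cdot(\xi-p)\le r(p)-W/e .$$
The right side is at most $W$, and $\Phi(p)\ge y^\circ\cdot p$ with $y^\circ>0$. So solutions are bounded on bounded intervals and extend to all times. Integrating, and using $\Phi(p(0))\le W+\|p(0)\|_\infty$, proves the bound. Also $\nabla r=\lambda-Lp=L(\xi-p)$, so $\frac{d}{dt}r(p)=(\xi-p)^\top L(\xi-p)\ge0$.

For (iii), revenue as a function of shares has gradient $p-L^{-1}\lambda(p)=p-\xi$. Concavity gives $r(p)+(p-\xi)\cdot(\lambda(q)-\lambda(p))\ge r(q)$ for every $q$. Repeat the argument with $\lambda(q)$ in place of $y^\circ$, and take the supremum over $q$. ■

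To handle estimation error, we need a version of (2) that does not depend on the conditioning of $L$ or on the smallest market share.

**Lemma A1.** *In a smooth market satisfying Assumption 1, let $p\ge0$, $y=\lambda(p)$, $L=L(p)$ and $\delta\ge0$. Suppose that $\xi\in[0,1]^d$ satisfies*
$$(L\xi)_i\le y_i\ \text{ if }\xi_i>0,\qquad (L\xi)_i\ge y_i-\delta\ \text{ if }\xi_i<1. \tag{A1}$$
*Then $S(p-\xi)\le e\,y\cdot\xi+2d\delta+S(\mathbf 1)$.*

**Proof.** If $\xi_i>0$, the derivative of $\log\lambda_i(p+s\xi)$ at $s=0$ is at least $-1$. By concavity, $\lambda_i(p+s\xi)\le y_ie^{-s}$ for $s\le0$. Integrating over $[-1,0]$ gives
$$S(p-\xi)-S(p)\le(e-1)\,y\cdot\xi. \tag{A2}$$

To bound $S(p)$, let $\zeta$ minimize $\frac12\zeta^\top L\zeta-y\cdot\zeta$ over $[0,1]^d$. If $\zeta_i=0$, then $(L\zeta)_i\le0<y_i$, which contradicts optimality. Hence $\zeta>0$ and $L\zeta\le y$, with equality in each coordinate where $\zeta_i<1$. Now consider $S(p)=\sum_i\int_0^\infty\zeta_i\lambda_i(p+s\zeta)\,ds$.

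* A product with $\zeta_i<1$ contributes at most $\zeta_iy_i$, as in Lemma 1.
* If $\zeta_i=1$, then $\zeta_i$ is a largest coordinate, so $(L\zeta)_i\ge0$. Log-concavity gives $\lambda_i(p+s\zeta)\le y_i$ for $s\ge0$, so the range $s\le1$ contributes at most $y_i$.
* Buying any product with $\zeta_i=1$ requires $\max_jV_j>s$. Over the range $s>1$, these products together contribute at most $\int_1^\infty\mathbb P(\max_jV_j>s)\,ds=S(\mathbf 1)$.

Thus
$$S(p)\le y\cdot\zeta+S(\mathbf 1). \tag{A3}$$

Finally, let $w=(\zeta-\xi)^+$. If $w_i>0$, then $\xi_i<1$, so $y_i\le(L\xi)_i+\delta$ and $(Lw)_i\le(L(\zeta-\xi))_i\le\delta$. If $w_i=0$, then $(Lw)_i\le0$. By symmetry of $L$,
$$y\cdot(\zeta-\xi)\le y\cdot w\le w\cdot L\xi+d\delta=\xi\cdot Lw+d\delta\le2d\delta .$$
Together with (A2) and (A3), this proves the lemma. ■

**Proof of Theorem 2.** A subscript $\sigma$ refers to the smooth market with valuations $V-\sigma Z$.

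*The smoothed market.* We have $\mathbb E\max\{0,Z_1,\dots,Z_d\}\le m$ and $\sigma m=\varepsilon$. Hence $S_\sigma(\mathbf 1)\le\varepsilon$ and $W_\sigma\le1+\varepsilon$. Also $W\le W_\sigma$, by Jensen's inequality.

Let $D$ be the purchase at prices $p+\sigma Z$. Then $\mathbb ED=\lambda_\sigma(p)$, and differentiating the Gaussian density gives $\mathbb E[DZ^\top]=-\sigma L_\sigma(p)$. Moreover $\mathbb E[Z\cdot D]\ge-m$. So the expected payment is at least $r_\sigma(p)-\varepsilon$ and, as in Abernethy et al. (2014),
$$x^\top L_\sigma(p)\,x\le2\operatorname{tr}L_\sigma(p)\le2m/\sigma\qquad\text{whenever }\|x\|_\infty\le1. \tag{A4}$$

*Estimation.* Fix a stage and condition on the past. Write $p=p^k\in[0,1]^d$, $y=\lambda_\sigma(p)$ and $L=L_\sigma(p)$. Let $X_t=(1,Z_t)$ and $\Theta=\mathbb E[D_tX_t^\top]=(y,-\sigma L)$. Since $\mathbb E[X_tX_t^\top]=I$, Bessel's inequality gives $\|\Theta\|_F\le1$.

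Let $\hat M$ and $\hat G$ be the sample means of $D_tX_t^\top$ and $X_tX_t^\top$. The entries of these matrices are subexponential with absolute constants. By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon$ both $\|\hat M-\Theta\|_F$ and $\|\hat G-I\|_F$ are at most $h:=Cd\sqrt{\log(2d/\varepsilon)/n}$. Call this the good event. For $C_0$ large, $h\le\kappa\sigma/(8\sqrt d)\le1/2$.

The least-squares estimate is $\hat\Theta=(\hat y,-\sigma\tilde L)=\hat M\hat G^{-1}$. On the good event,
$$\|\hat\Theta-\Theta\|_F=\big\|\big[\hat M-\Theta-\Theta(\hat G-I)\big]\hat G^{-1}\big\|_F\le4h .$$
Projection onto the semidefinite cone does not increase the distance to $L$. Hence, for all $i$ and all $x\in[0,1]^d$,
$$|\hat y_i-y_i|+\big|((\hat L-L)x)_i\big|\le4h+4h\sqrt d/\sigma\le\kappa. \tag{A5}$$

*One step.* Put $\xi=2q^k-p\in[0,1]^d$, so that $p^{k+1}=p+\eta(\xi-p)$. The objective in Step 3 has gradient $\hat y-\kappa\mathbf 1-\hat L\xi$ at $q^k$. By optimality, its $i$th coordinate is nonnegative if $\xi_i>0$ and nonpositive if $\xi_i<1$. On the good event, (A5) therefore gives (A1) with $\delta=2\kappa$, and Lemma A1 yields $S_\sigma(p-\xi)\le e\,y\cdot\xi+5\varepsilon$.

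Let $y^\circ=\lambda_\sigma(0)/e$. The convexity step in the proof of Lemma 1 now gives
$$(y^\circ-y)\cdot(\xi-p)\le r_\sigma(p)-W/e+2\varepsilon .$$
Off the good event, the left side is at most $r_\sigma(p)+1/e\le r_\sigma(p)-W/e+1$.

Let $\Phi(p)=S_\sigma(p)+y^\circ\cdot p$, which lies in $[0,2]$ on $[0,1]^d$. By Taylor's theorem, (A4) and the identity $\eta m/\sigma=\varepsilon$,
$$\eta^{-1}\,\mathbb E\big[\Phi(p^{k+1})-\Phi(p^k)\big]\le\mathbb E\,r_\sigma(p^k)-W/e+4\varepsilon .$$

*Summation.* Each period of stage $k$ thus has expected revenue at least $W/e-5\varepsilon+\eta^{-1}\mathbb E[\Phi(p^{k+1})-\Phi(p^k)]$. These bounds telescope over the complete stages. Fewer than $n$ periods remain, each with expected revenue at least $-\varepsilon$. Hence $\Delta(\pi_{LS},T)\le5\varepsilon T+2n/\eta+n$, which gives the stated bound. ■

## B Proofs for Section 4

**Lemma B1 (inverse demand).** *Let Assumption 1 hold, with $V\le\mathbf 1$ and $a:=\lambda(0)>0$. For $0<y\le a$ there is $P(y)\in[0,1]^d$ with $\lambda(P(y))=y$, such that:*

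*(i) each $P_i$ is nonincreasing in $y$ and concave in $(\log y_1,\dots,\log y_d)$;*

*(ii) the concave function $U(y)=\min_p\{S(p)+y\cdot p\}$ has gradient $P(y)$ for $0<y<a$, and $W=\int_0^1a\cdot P(sa)\,ds$;*

*(iii) for $y,y'$ in the box $Q=\{a/4\le y\le3a/4\}$,*
$$U(y')\ge U(y)+P(y)\cdot(y'-y)-8\sum_i(y_i'-y_i)^2/a_i .$$

**Proof.** The set $K(y)=\{p\ge0:\lambda(p)\ge y\}$ is closed, contains $0$ and lies in $[0,1]^d$. By (F2) it is closed under coordinatewise maxima, so it has a greatest element $P(y)$. If $\lambda_i(P(y))>y_i$, we could raise the $i$th price slightly and stay in $K(y)$. Hence $\lambda(P(y))=y$.

(i) The set $K(y)$ shrinks as $y$ grows, which gives monotonicity. By (F3), $\theta P(y)+(1-\theta)P(y')\in K(y^\theta y'^{\,1-\theta})$, with powers taken coordinatewise. This gives concavity.

(ii) By (F1), $P(y)$ attains the minimum defining $U(y)$, so it is a supergradient of $U$. By (i), $P$ is locally Lipschitz on $\{0<y<a\}$, so $\nabla U=P$ there. We have $0\le U(sa)\le s\,a\cdot\mathbf 1$ and $U(a)=W$. Since the supergradients are bounded, integrating along the segment gives the formula for $W$.

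(iii) At almost every $y\in Q$, the matrix $H=-\nabla^2U(y)$ exists and is symmetric. Its entries are nonnegative by (i). The function $h\mapsto P_i(e^hy)$ is concave, has derivative $-(Hy)_i$ at $0$, and takes values in $[0,1]$ for $h\le\log(4/3)$. So $(Hy)_i\le1/\log(4/3)\le4$. Using $2x_ix_j\le x_i^2y_j/y_i+x_j^2y_i/y_j$, we obtain
$$x^\top Hx\le\sum_ix_i^2(Hy)_i/y_i\le16\sum_ix_i^2/a_i .$$
Since $\nabla U$ is Lipschitz on $Q$, it follows that $U(y)+8\sum_iy_i^2/a_i$ is convex on $Q$. This is (iii). ■

**Proof of Theorem 3.** Let $M=42\,d\log T$. Revenue is nonnegative and $W\le1$, so we may assume $M\le T$. Then $d\le T$ and $2N<T$.

*Screening.* By Chernoff bounds, with probability at least $1-1/T$, every retained product has $\lambda_i(0)\ge C_1\log T/(2N)$ and every withdrawn product has $\lambda_i(0)\le2C_1\log T/N$. Condition on such an outcome.

The retained products form a market satisfying Assumption 1. Only customers whose first choice was withdrawn lose surplus, so its gains from trade satisfy
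$$W'\ge W-2C_1d\log T/N. \tag{B1}$$
If no product is retained, (B1) suffices. Otherwise let $\lambda,S,U,P$ and $a$ refer to the retained market from now on. By (F2), $a_i\ge C_1\log T/(2N)$. For $C_1$ large, the event $\mathcal G=\{0.9a\le\hat a\le1.1a\}$ therefore has probability at least $1-1/T$. On $\mathcal G$ we have $0.33a\le y\le0.41a$.

*The value of the target.* We claim that
$$\mathbb E\big[y\cdot P(y);\,\mathcal G\big]\ge W'/e-C(d/N+1/T). \tag{B2}$$
Because $y\cdot P(y)$ may have kinks, we bound it from below by the average
$$\Psi(y):=\int_0^12s\,y\cdot P(\sqrt e\,sy)\,ds=\frac2{\sqrt e}\Big[U(\sqrt e\,y)-\int_0^1U(\sqrt e\,sy)\,ds\Big].$$
The second expression follows by integration by parts. Under the density $2s$, the variable $\log(\sqrt e\,s)$ has mean zero. So Lemma B1(i) and Jensen's inequality give $y\cdot P(y)\ge\Psi(y)$.

Let $\bar y=a/e$. The function $f(z)=\bar y\cdot P(e^{-z}a)$ is concave on $z\ge0$. If $X$ is a standard exponential variable, then $e^{-X/2}$ has density $2s$, and
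$$\Psi(\bar y)=\mathbb Ef\big(\tfrac{1+X}2\big)\ge\tfrac12f(1)+\tfrac12\mathbb Ef(X)\ge\mathbb Ef(X)=W'/e .$$
The last equality is Lemma B1(ii).

On $\mathcal G$, both $\sqrt e\,y$ and $\sqrt e\,\bar y$ lie in $Q$. Apply Lemma B1(iii) to the first term of $\Psi$, and concavity of $U$ to the second. This gives
$$\Psi(y)\ge\Psi(\bar y)+w\cdot(y-\bar y)-C\sum_i(y_i-\bar y_i)^2/a_i$$
for a nonrandom vector $w$ with $\|w\|_\infty\le2$. The linear term is bounded and has mean zero, so its expectation on $\mathcal G$ is at least $-C/T$. The sum has expectation at most $d/N$. This proves (B2).

*Quadratic growth.* Fix an outcome in $\mathcal G$. Write $p^\circ=P(y)$ and $\|x\|_y^2=\sum_iy_ix_i^2$. Prices in Step 3 stay in $[0,2]$, because a price rises only after a sale, and by at most $1$.

For such a price vector $p$, put $y_i'=y_i+a_i(p_i^\circ-p_i)/32$, so that $y'\in Q$. Use in turn the convexity of $S$, the bound $S(p)\ge U(y')-y'\cdot p$, and Lemma B1(iii):
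$$(y-\lambda(p))\cdot(p-p^\circ)\ge S(p)+y\cdot p-U(y)\ge\frac3{128}\sum_ia_i(p_i-p_i^\circ)^2\ge\frac1{20}\|p-p^\circ\|_y^2. \tag{B3}$$

*Tracking.* We adapt the analysis of online gradient descent in Hazan et al. (2007). Sums over $t$ run over the $T'=T-2N$ periods of Step 3. Let $g_t=y-D_t$ and $\eta_{t,i}=(1+ty_i/20)^{-1}$. For $u_i\in[0,1]$,
$$(p_{t+1,i}-u_i)^2\le(p_{t,i}-u_i)^2-2\eta_{t,i}g_{t,i}(p_{t,i}-u_i)+\eta_{t,i}^2g_{t,i}^2 .$$
Dividing by $2\eta_{t,i}$ and summing by parts,
$$\sum_tg_{t,i}(p_{t,i}-u_i)\le\frac12+\frac{y_i}{40}\sum_t(p_{t,i}-u_i)^2+\frac12\sum_t\eta_{t,i}g_{t,i}^2 .$$
The update rule implies $\sum_t\eta_{t,i}(D_{t,i}-y_i)\le p_{T'+1,i}\le2$. Also $g_{t,i}^2\le D_{t,i}+y_i$ and $\eta_{t,i}y_i\le20/t$. Hence $\sum_t\eta_{t,i}g_{t,i}^2\le2+40(1+\log T)$. Summing over products,
$$\sum_tg_t\cdot(p_t-u)\le\frac1{40}\sum_t\|p_t-u\|_y^2+M. \tag{B4}$$

Define
$$A_1=\mathbb E\sum_tg_t\cdot(p_t-p^\circ),\qquad A_2=\mathbb E\sum_t\|p_t-p^\circ\|_y^2,\qquad A_3=\mathbb E\sum_tg_t\cdot p^\circ .$$
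By (B3), and (B4) with $u=p^\circ$, we have $A_2/20\le A_1\le A_2/40+M$. So $A_2\le40M$ and $0\le A_1\le2M$.

Next take $u=(1-\delta)p^\circ$ in (B4), with $\delta=\sqrt{M/T}\le1$. This gives $A_1+\delta A_3\le(A_2+\delta^2T)/20+M$, and so $A_3\le4\sqrt{MT}$.

By the Cauchy–Schwarz inequality, $|\mathbb E\sum_ty\cdot(p_t-p^\circ)|\le\sqrt{TA_2}$. Therefore
$$\mathbb E\sum_tp_t\cdot D_t=T'\,y\cdot p^\circ+\mathbb E\sum_ty\cdot(p_t-p^\circ)-A_1-A_3\ \ge\ T'\,y\cdot P(y)-13\sqrt{MT}.$$

Revenue is nonnegative on the excluded events. Combining the last bound with (B1) and (B2) gives
$$\Delta(\pi_A,T)\le C\big(N+Td\log T/N+\sqrt{MT}\big)\le C\sqrt{dT\log T}.\qquad■$$

The lower bound rests on packing $d$ separate single-product markets into one log-concave distribution.

**Lemma B2.** *Let $c_i>0$ with $\sum_ic_i\le1/4$, and let $k_i\in[1/2,3/2]$. There is a market satisfying Assumption 1 in which at most one $V_i$ is positive and $\mathbb P(V_i>x)=c_ie^{-k_ix}$ for $x\ge0$. In this market, $\lambda_i(p)=c_ie^{-k_ip_i}$ for $p\ge0$, and $r^*=W/e$.*

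**Proof.** Let $\nu=1-\sum_ic_i$, $h_i=c_ik_i/\nu$ and $H=\sum_ih_i\le1/2$. Put $b_i=k_i-H+2h_i>0$. On the convex set $\{v:v_i+v_j\le0\text{ for all }i\ne j\}$, define the log-concave function
$$f(v)=\nu\prod_jh_j\exp\big(h_jv_j-b_jv_j^+\big).$$
Its integral over $\{v\le0\}$ is $\nu$. If $v_i=x>0$, the other coordinates range freely over $(-\infty,-x]$. Integrating them out leaves
$$\nu h_ie^{(h_i-b_i)x}e^{-(H-h_i)x}=c_ik_ie^{-k_ix}.$$
So $f$ is a probability density with the stated marginals. Finally, $W=\sum_ic_i/k_i$ and $\max_{x\ge0}xe^{-k_ix}=1/(ek_i)$. ■

**Proof of Theorem 4.** We combine the uninformative-price argument of Broder and Rusmevichientong (2012) with Assouad's method, first without the bound on $V$.

*A family of markets.* Let $\delta=\delta_0(d/T)^{1/4}$ for a small absolute constant $\delta_0\le1/10$. For $\omega\in\{\pm1\}^d$, apply Lemma B2 with $k_i=1+\delta\omega_i$ and $c_i=e^{k_i}/(20d)$. Then $\lambda_i(p)=e^{-k_i(p_i-1)}/(20d)$, and $W/e-r(p)=\sum_i\ell_{k_i}(p_i)$, where
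$$\ell_k(x)=\frac{e^k}{20dk}\Big(\frac1e-kxe^{-kx}\Big)\ge\frac cd\min\{1,(kx-1)^2\}.$$
In particular,
$$\ell_{1+\delta}(x)+\ell_{1-\delta}(x)\ge c\,\delta^2/d\qquad\text{for all }x\ge0. \tag{B5}$$

*Information.* Let $\omega'$ differ from $\omega$ only in coordinate $i$, and let $\lambda'$ be its demand function. Only the probabilities of buying $i$ and of not buying change, and the latter is at least $3/4$. By the $\chi^2$ bound, the Kullback–Leibler divergence in one period is at most
$$(\lambda_i-\lambda_i')^2\Big(\frac1{\lambda_i'}+\frac43\Big)\le\frac{C\delta^2}{d}\min\{1,(p_i-1)^2\}\le C\delta^2\Big(\ell_{k_i}(p_i)+\frac{\delta^2}d\Big).$$
The first inequality uses the mean value theorem in $k_i$, together with the boundedness of $x^2e^{-(1-3\delta)x}$ on $x\ge0$.

Let $\Lambda_i(\omega)=\mathbb E_\omega\sum_t\ell_{k_i}(p_{t,i})$. If $\Lambda_i(\omega)\le\delta^2T/d$, the divergence between the laws of the two histories is at most $2C\delta_0^4\le1/2$. By Pinsker's inequality, their total variation distance is then at most $1/2$, and (B5) gives
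$$\Lambda_i(\omega)+\Lambda_i(\omega')\ge c\,\delta^2T/d .$$
If $\Lambda_i(\omega)>\delta^2T/d$, the same bound is immediate. Averaging over $\omega$ and summing over $i$, some market has shortfall at least $c\,\delta^2T=c\,\delta_0^2\sqrt{dT}$.

*Truncation.* Let $B=C_2\log T$. Given a policy for markets with $V\le\mathbf 1$, multiply its prices by $B$ and select the market above for the rescaled policy. Condition $V$ on $V\le B\mathbf 1$. This preserves log-concavity and removes an event of probability $q\le e^{-0.9B}$.

Conditioning lowers $W$ by at most $(B+2)q$. By coupling the two sequences of customers, it raises expected total revenue by at most $T^2Bq$. For a large absolute constant $C_2$, at least half of the lower bound on the shortfall remains. Dividing valuations and prices by $B$ completes the proof. ■

## C Proofs of Auxiliary Results

**Proof of Proposition 1.** (i) Lemma B2 gives a market with $r^*=W/e$. Gaussian smoothing does not lower $W$, and raises $r^*$ by at most $\sigma m$, because $\mathbb E\,r(p+\sigma Z)\ge r_\sigma(p)-\sigma m$. Conditioning on $V\le B\mathbf 1$ multiplies $r^*$ by at most $1/\mathbb P(V\le B\mathbf 1)$, and changes $W$ by an amount that vanishes as $B\to\infty$. Rescaling then gives $V\le\mathbf 1$.

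(ii) Assume $\nu>0$, since otherwise the claim is $r^*\le W$. Fix $p\ge0$ and let $\varphi(v)=\max\{0,v_1,\dots,v_d\}$. Treat not buying as an option with value and price zero. Let $\tau(v)$ be the highest price among the best options of a customer with valuations $v$. Then $\tau$ is upper semicontinuous and $0\le\tau\le\varphi$. We show that
$$\mathbb E\tau\le\mathbb E\varphi/(1+\sqrt\nu)$$
for every log-concave law with $\mathbb P(\varphi=0)\ge\nu$. By conditioning on large balls and passing to the limit, it suffices to treat compactly supported laws.

We use the localization theorem of Fradelizi and Guédon (2004). It states that if $g_1,g_2$ are upper semicontinuous on a compact convex set, then the supremum of $\int g_1\,d\mu$, over log-concave probability measures on that set with $\int g_2\,d\mu\ge0$, is attained at a point mass or at a measure with a log-affine density on a segment. Take $g_1=\tau-\varphi/(1+\sqrt\nu)$ and $g_2=1_{\{\varphi=0\}}-\nu$.

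A feasible point mass has $\tau=\varphi=0$. So let $V_j=\alpha_j+\beta_j\theta$, where $\theta$ has a log-affine density $f$ on $[0,1]$ and distribution function $F$. The set $\{\varphi=0\}$ is an interval $[\theta_1,\theta_2]$ of probability at least $\nu$. The customer's surplus is convex in $\theta$ and vanishes on this interval. Its derivative is $\beta_{j(\theta)}$ almost everywhere, where $j(\theta)$ is the option chosen.

Define the virtual value $\psi=\theta-(1-F)/f$, as in Myerson (1981), and let $\varphi_+(x)=\max\{\alpha_j+\beta_jx:\beta_j\ge0\}$. The function $\varphi_+$ is nondecreasing, vanishes for $x\le\theta_2$, and agrees with $\varphi$ on $[\theta_2,1]$. Since $\beta_{j(\theta)}\ge0$ for almost every $\theta>\theta_2$, integration by parts gives
$$\mathbb E[\tau;\theta>\theta_2]=\mathbb E\big[\alpha_{j(\theta)}+\beta_{j(\theta)}\psi;\ \theta>\theta_2\big]\le\mathbb E\varphi_+(\psi).$$
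Because $F$ is log-concave, $F(\psi)\le F(\theta)\exp\{1-1/F(\theta)\}\le F(\theta)^2$. Hence, for $x\ge\theta_2$,
$$\mathbb P(\psi>x)\le1-\sqrt{F(x)}=\frac{\mathbb P(\theta>x)}{1+\sqrt{F(x)}}\le\frac{\mathbb P(\theta>x)}{1+\sqrt\nu}.$$
Integrating against $d\varphi_+(x)$ yields $\mathbb E[\tau;\theta>\theta_2]\le\mathbb E[\varphi;\theta>\theta_2]/(1+\sqrt\nu)$. The range $\theta<\theta_1$ is symmetric, and adding the two bounds completes the proof. ■

**Verification of Example 1.** Write $p=(20+x_1,20+x_2)$, and let $\lambda_0$ be the probability of no purchase. Then
$$r(p)-20=(x_1-x_2)\lambda_1+\big[x_2(1-\lambda_0)-20\lambda_0\big].$$
Suppose $z=x_1-x_2\ge0$. The first term is at most $z\,\mathbb P(V_1-V_2>z)=z\,((1-z)^+)^2/4\le1/27$, and it vanishes when $z=0$.

The bracket is nonpositive if $x_2\le0$. It is negative if $x_2>1$, since then $\lambda_0\ge1/2$ and $x_2(1-\lambda_0)\le1$. If $0<x_2\le1$, then $\lambda_0\ge x_2^2/2$, so the bracket is at most $x_2-10x_2^2\le1/40$.

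At $x=(1/3,0)$ we have $\lambda_0=0$ and $\lambda_1=1/9$. At $x=(0,3/4)$ we have $\lambda_0=0$ and $\lambda_2=3/8$. This gives the table. Finally, $r_\sigma\to r$ uniformly on $\mathbb R_+^2$ as $\sigma\to0$, because $\lambda$ is uniformly continuous and $V$ is bounded. The strict comparisons between the rows therefore survive smoothing. ■
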